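# Trading Memory for Search in Large Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

A near-optimal policy for a Markov decision process with $N$ states can be stored in a table with $N$ entries, or recomputed at every step by sparse sampling at a cost exponential in the horizon. We study planners that combine an arbitrary precomputed table of $S$ bits with $T$ calls to a generative model per step. For planners that search forward from the current state, we show that the optimal tradeoff over all stochastic MDP's is $S\approx N/\log T$. We then give a planner that escapes this law by also simulating states unrelated to the current one. With $N/D$ bits, its cost is quasi-polynomial in $D$, the horizon and the length of a state's name. It is exponential only in the number of transitions of intermediate probability made by an optimal policy. For deterministic MDP's the cost is $2^{O(\log^2 D)}$, and we prove a matching lower bound for all planners.

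## 1 Introduction

Programs that act in large Markov decision processes (MDP's) usually divide their work in two. Before acting, they compute something and store it, such as a value table, a pattern database or the weights of a network. While acting, they search with a simulator.

The two extremes are well understood. A look-up table needs no search, but its size is proportional to the number of states $N$. The sparse sampling algorithm of Kearns, Mansour and Ng [KMN98] needs no table, but its cost per step is exponential in the horizon. That paper suggests placing a stored value estimate at the leaves of the search, and it names the wish for faster policies as a reason to give up optimality. This raises two questions:

- How much memory can a given amount of search replace, if we insist on near-optimality and assume no structure?
- Is searching forward from the current state the best use of the simulator?

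We allow the table to be any $S$ bits computed from the MDP, and we allow $T$ simulator calls per step. Our main results are the following.

- **The law of lookahead.** For forward search, the optimal tradeoff over all MDP's is $S\approx N/\log T$. Halving the table requires roughly squaring the search.
- **A planner that beats lookahead.** With $N/D$ bits, its cost is exponential in the number of "coin flips" along an optimal trajectory, and otherwise only quasi-polynomial in the horizon. Transitions that are nearly certain or very diffuse do not count as coin flips.
- **A matching lower bound.** For deterministic MDP's with horizon $H$, the optimal cost is $D^{\Theta(\log\min(D,H))}$, until this approaches $N$.

For a concrete comparison, take $S=N/\log^{10}N$ and $H\ge\log N$. Let the other parameters be polylogarithmic in $N$, and let the expected number of coin flips be bounded. Every forward search then needs more than $N^{1/3}$ calls per step, whatever its table contains. Our planner needs $\exp(O((\log\log N)^3))$.

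The theme behind the new planner is that a stored value carries information in two directions. Forward search uses it to bound from below the values of states that lead to the stored state. It also bounds from above the value of every state that the stored state leads to. A few such upper bounds prune almost all of a search tree, and a technique from cryptanalysis locates them without a reverse simulator.

Tradeoffs between memory and search have mostly been studied empirically. Korf [Kor97] proposed the rule $ST\approx N$ for pattern databases, and Jones [Jon21] measured an exchange rate between training and search in a board game. Our results show that no polynomial rule holds in the worst case. Improvements to sparse sampling [GVM16, BJKK25] use no table and remain exponential in the horizon in the worst case. Belomestny [Bel26] combines stored values with lookahead under Lipschitz assumptions.

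The closest technical work concerns directed connectivity. Barnes, Buss, Ruzzo and Schieber [BBRS98] decide it in polynomial time and space $N/2^{\Theta(\sqrt{\log N})}$. Edmonds, Poon and Achlioptas [EPA99] prove a corresponding lower bound for jumping automata. That algorithm scans the entire graph, whereas ours touches a tiny part of it at each step. Our matching lower bound adapts the recursion of [EPA99] to arbitrary tables and arbitrary simulator calls. Other borrowed tools are credited where they appear.

Section 2 gives definitions, and Section 3 treats forward search. Section 4 presents the new planner and the matching lower bound.

## 2 Preliminaries

**Definition 1** *An* **MDP** *$M$ has a set of at most $N$ states, each named by a string of $n\ge\log N$ bits, and $k\ge2$ actions. Each state-action pair has a next-state distribution $P_{sa}$ and a reward $R_{sa}\in[0,1]$. The MDP is* **deterministic** *if every $P_{sa}$ is a point mass.*

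Not every string need name a state. For example, the states may be the legal positions of a game.

**Definition 2** *A* **generative model** *for $M$ takes $(s,a)$ and returns $R_{sa}$ and an independent sample from $P_{sa}$. It returns $\bot$ if $s$ is not a state.*

We write $\gamma\in(0,1)$ for the discount factor, $V^*$ and $Q^*$ for the optimal value functions, and $V_{\max}=1/(1-\gamma)$. The tolerance is $\epsilon\le1/4$. The **horizon** is $H=\lfloor\log_\gamma(2\epsilon)\rfloor$, and we assume $H\ge2$. Other logarithms are to base 2.

**Definition 3** *An* **$(S,T)$-planner** *assigns to each MDP a table of at most $S$ bits. It includes a randomized algorithm that receives a table and a state, makes at most $T$ calls to the generative model, and outputs an action. The algorithm may depend on the numerical parameters, but not otherwise on $M$.*

- *The planner is* **$\epsilon$-optimal** *for a family of MDP's if, on each of them, the resulting policy has value at least $V^*(s)-\epsilon$ at every state $s$.*
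- *It is a* **lookahead planner** *if every call is made at the input state or at a state returned by an earlier call.*

Sparse sampling, rollout methods and Monte Carlo tree search are lookahead planners, with or without stored value and policy networks. Our lower bounds charge nothing for computation or for reading the table. Our algorithms do exact arithmetic on rewards, as in [KMN98], but tables are always measured in bits.

Throughout, $D\ge2$ is an integer that controls the size of the table, and

$$\Gamma=\lceil kDV_{\max}/\epsilon\rceil .$$

We use one standard fact ([SY94]; see also the proof of Lemma 15 in [KMN98]). If a policy $\pi$ satisfies $\mathbf E[V^*(s)-Q^*(s,\pi(s))]\le\xi$ at every state, then

$$V^\pi\ge V^*-\xi V_{\max}. \tag{1}$$

## 3 Planning with a Table and Lookahead

The natural way to combine memory with search is to store $V^*$ at some *landmark* states and search until they are met.

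**Theorem 1** *For every $D$ there is a lookahead planner with the following properties.*

- *(Memory) $S=O\big((N/D)\log^2\Gamma+\log^2(Nn)\big)$.*
- *(Efficiency) $T=\Gamma^{O(D)}$, with no dependence on $N$.*
- *(Near-Optimality) It is $\epsilon$-optimal for all MDP's.*

One might hope for much more. A search that sees $T$ states should meet stored information even when only one state in $T$ has any. Standard compression arguments [Yao90] give only bounds of the form $ST\gtrsim N$, which leave this possibility open. The main result of this section rules it out.

**Theorem 2** *There are constants $c,c'>0$ such that the following holds for large $N$. Let $2\le T\le N^{1/3}$ and $H\ge2\log T+c'$. Every lookahead $(S,T)$-planner that is $\epsilon$-optimal for deterministic two-action MDP's has*

$$S\ge cN/\log T .$$

*This holds even if the states are named $1,\dots,N$. If $n\ge2N$, it holds for all planners.*

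When $k$, $1/\epsilon$ and $V_{\max}$ are polynomial in $\log T$, and $n$ is polynomial in $N$, the two theorems agree within a factor $O((\log\log T)^3)$. They thus determine the tradeoff for lookahead in general MDP's. They also determine it for unrestricted planners when names are too long to store.

The hard MDP for Theorem 2 consists of many combination locks. A wrong action leads into a shared region that has no reward but looks like a lock. To defeat the table we must show that no short description of this region helps a forward search to recognize it. Both proofs are in Appendix A.

## 4 Planning Beyond Lookahead

Names are usually short, so a table can contain some of them. A planner can then run the generative model at states that it never reached. We now show how much this helps.

**Definition 4** *A transition $(s,a,u)$ is a* **$\rho$-coin flip** *if $\rho\le P_{sa}(u)\le3/4$. An MDP has* **at most $\mu$ $\rho$-coin flips** *if, under some optimal deterministic stationary policy, their expected discounted number is at most $\mu$ from every state.*

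Deterministic MDP's have $\mu=0$. So do MDP's in which every outcome has probability below $\rho$, and MDP's that mix the two kinds of action. If each action has its intended effect except with probability $p<1/4$, then $\mu\le pV_{\max}$. Actions outside the optimal policy may be arbitrarily random.

**Theorem 3** *There is a constant $C$ such that for every $D\ge n$ and $\mu\ge0$ there is a planner with the following properties.*

- *(Memory) $S\le N/D$.*
- *(Efficiency) $T=\exp\big(O((1+\mu)\log^3\Gamma)\big)$.*
- *(Near-Optimality) It is $\epsilon$-optimal for all MDP's with at most $\mu$ $\Gamma^{-C}$-coin flips.*

The proof reduces to the deterministic case, where we obtain a sharper bound.

**Theorem 4** *If $D\ge\max\{k,n,\log(2V_{\max}^2/\epsilon)\}$, there is an $\epsilon$-optimal planner for deterministic MDP's with $S\le N/D$ and*

$$T=D^{O(\log\min(D,H))}.$$

### 4.1 The Squaring Method

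Let $M$ be deterministic. Fix an optimal stationary policy, and let $s^{(j)}$ be the state it reaches from $s$ in $j$ steps. Fix $\eta\in(0,1)$, and let $\bar V$ be $V^*$ rounded up to a multiple of $\eta$. A *word* is $O(n+\log D+\log(V_{\max}/\eta))$ bits.

We will compute short lists of candidates for $s^{(j)}$, doubling $j$ repeatedly as in Savitch's algorithm [Sav70].

**Definition 5** *A* **$j$-step summary** *of $s$ is a number $e(s)$ and a list of pairs $(u,r(s,u))$, with distinct states $u$, such that:*

- *(S1) each $r(s,u)$ is the discounted reward of some $j$-step path from $s$ to $u$;*
- *(S2) $e(s)\le V^*(s)+\eta$;*
- *(S3) either $e(s)\ge V^*(s)$, or the list contains $u=s^{(j)}$ with $r(s,u)+\gamma^jV^*(u)=V^*(s)$.*

By (S1), every listed pair satisfies

$$r(s,u)+\gamma^jV^*(u)\le V^*(s). \tag{2}$$

For a one-step summary, take $e=0$ and list the successors of $s$, each with its best reward.

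Summaries can be **composed**. Given $j$-step summaries $(e,r)$ and $j'$-step summaries $(e',r')$, set

$$e''(s)=\max\Big\{e(s),\ \max_u\,[r(s,u)+\gamma^je'(u)]\Big\}.$$

List all pairs $(v,\ r(s,u)+\gamma^jr'(u,v))$, keeping the largest reward for each $v$. This is a $(j+j')$-step summary. Property (S1) is clear, and (S2) follows from (2). For (S3), apply (S3) at $s$ and then at $s^{(j)}$. By (2), keeping the largest reward preserves the equality.

Composition squares the length of the lists, so we must prune them. To do so we store a few random *seed* states with their values. By (2), a seed whose list contains $u$ gives an upper bound on $V^*(u)$. To find that seed from $u$, we use the function inversion method of Hellman [Hel80] and Fiat and Naor [FN99]. The form we need is proved in Appendix B.

**Lemma 5** *Let $A$ be a power of two, let $F:[A]\to\{0,1\}^b$, and let $K\ge2$ be an integer. For each $y$ in the image of $F$, designate a preimage $x_y$. There is a table of $O(A/K+K^6)$ entries, each of $O(b+\log A)$ bits, and a deterministic procedure with the following property. On input $y$, it evaluates $F$ at $O(K^8)$ points and returns a set of preimages of $y$, which includes $x_y$ if $y$ is in the image.*

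> Function: **Summary**$(i,s)$
> Output: a $2^i$-step summary of $s$ with at most $D^2$ pairs.
>
> 1. If $i=0$, return the one-step summary.
> 2. If $s$ is stored as exceptional at level $i$, return $e=\bar V(s)$ and the empty list.
> 3. Compose **Summary**$(i-1,\cdot)$ with itself at $s$, obtaining $e$ and a list.
> 4. For each listed $u$, use Lemma 5 to find seeds $z$ whose composed lists contain $u$. Let $b(u)$ be the least value of $\bar V(z)-r(z,u)$, or $+\infty$ if there is none. Give $u$ the score $r(s,u)+b(u)$.
> 5. If there are more than $D^2$ pairs, keep the $D^2$ with highest score, and replace $e$ by the maximum of $e$ and the lowest score kept.
> 6. Return $e$ and the list.

Figure 1: The squaring method. Each level has its own seeds, exceptional states and inversion table.

### 4.2 Analysis: Deterministic MDP's

The central claim is that few seeds suffice. The argument is in the spirit of the sampling lemma of Karger, Klein and Tarjan [KKT95].

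**Lemma 6** *Suppose a deterministic procedure computes $j$-step summaries with at most $D^4$ pairs. With $O(N/D+D^{24})$ further words, and $D^{O(1)}$ calls to this procedure, we can deterministically compute $j$-step summaries with at most $D^2$ pairs.*

**Proof:** Make each state a seed independently with probability $1/D$. Define

$$b(u)=\min\{\bar V(z)-r(z,u):\ z\text{ is a seed whose list contains }u\}.$$

By (2), $b(u)\ge\gamma^jV^*(u)$. Call a listed pair $(s,u)$ *loose* if its score $r(s,u)+b(u)$ exceeds $\bar V(s)$.

Fix $u$, and order the states $s$ that list $u$ by increasing $\bar V(s)-r(s,u)$. This order does not depend on the seeds. If $(s,u)$ is loose, then $s$ precedes every seed in the order. The expected number of such $s$ is at most $D$, so the expected number of loose pairs is at most $ND$.

Call $s$ *exceptional* if it has at least $D^2$ loose pairs. The expected number of exceptional states is at most $N/D$. Fix a choice with at most $2N/D$ seeds and exceptional states in total, and store these states with their values $\bar V$.

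Now prune as in Figure 1. The output for an exceptional state is clearly a summary. Let $s$ be any other state whose list is shortened, and let $\theta$ be the lowest score kept.

- Some kept pair is not loose, so $\theta\le\bar V(s)$. This gives (S2).
- Suppose the pair required by (S3) is discarded. Then $\theta\ge r(s,u)+b(u)\ge V^*(s)$ for $u=s^{(j)}$. This gives (S3).

It remains to compute $b$. Let $F$ map a seed and a position in $[D^4]$ to the state at that position of the seed's list, or to a dummy value if there is none. After padding to a power of two, the domain has size $O(ND^3)$. For each $u$, designate a preimage attaining $b(u)$. Lemma 5 with $K=D^4$ gives the stated memory and cost. $\square$

**Lemma 7** *Let $J\ge2$ satisfy $\gamma^JV_{\max}\le\eta$, and let $D\ge\max\{k,n,\log(V_{\max}/\eta)\}$. For every deterministic MDP there is a table of at most $N/D$ bits from which a deterministic procedure estimates any $V^*(s)$ within $\eta$. It makes $D^{O(\log\min(D,J))}$ calls.*

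**Proof:** Alternate composition with Lemma 6. This gives $2^i$-step summaries at a cost of $D^{O(i+1)}$ calls and $O(i(N/D+D^{24}))$ words.

Suppose first that $J\le D$. Take $i=\lceil\log J\rceil$, and return the largest of $e(s)$ and the listed rewards. This is at most $V^*(s)+\eta$ by (S2) and (2). It is at least $V^*(s)-\eta$ by (S3).

Now suppose that $J>D$. We use random landmarks, as in [UY91]. Choose each state with probability $1/D$. If $s^{(1)},\dots,s^{(D^2)}$ are distinct, they contain no landmark with probability at most $e^{-D}\le1/D$. In that case add $s^{(1)}$. Thus there is a set of at most $2N/D$ landmarks such that each of these sequences contains a landmark or a repeated state. Store the landmarks with their values $\bar V$.

For each $j\le D^2$, compose summaries along the binary digits of $j$ to obtain $j$-step summaries $(e_j,r_j)$. Their lengths and costs are $D^{O(\log D)}$. Return the largest of the following numbers, over all $j,j'\le D^2$ and all listed $u$:

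- $e_j(s)$ and $r_j(s,u)+\gamma^je_{j'}(u)$;
- $r_j(s,u)+\gamma^j\bar V(u)$, if $u$ is a landmark;
- $r_j(s,u)+\gamma^jr_{j'}(u,u)/(1-\gamma^{j'})$, if $u$ is in its own $j'$-step list.

Each is at most $V^*(s)+\eta$; the last is the return of an actual path. Choose $j$ so that $u=s^{(j)}$ is a landmark or satisfies $u^{(j')}=u$ for some $j'\le D^2$. Applying (S3) at $s$ and at $u$ shows that one of the numbers is at least $V^*(s)$.

Finally, run this construction with $D'=D^c$ in place of $D$, for a large constant $c$. A word has $O(cD)$ bits. If $N\ge D'^{25}$, the table therefore has at most $N/D$ bits. Otherwise use no table: explore all states reachable from $s$, with $Nk=D^{O(1)}$ calls, and solve the MDP. $\square$

**Proof of Theorem 4:** Take $\eta=\epsilon/(2V_{\max})$. Since $\gamma^{H+1}<2\epsilon\le1/2$, we have $V_{\max}\le2(H+1)$. So Lemma 7 applies with $J=(H+1)(1+\lceil\log(16(H+1)^2)\rceil)$, and $\log J=O(\log H)$. Estimate the values of the $k$ successors and act greedily. By (1), the loss is at most $2\eta V_{\max}=\epsilon$. $\square$

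### 4.3 Analysis: Stochastic MDP's

We split each next-state distribution into a dominant outcome, a diffuse part and a remainder. Dominant outcomes form a deterministic MDP. The diffuse part can be evaluated from values stored at random states. Only the remainder requires recursion. The iteration is a form of operator splitting [RWGF22].

Let $\kappa=\Gamma^{-c_0}$ for a large integer constant $c_0$. A word now means $O(n+\log\Gamma)$ bits. Lemma 7 requires the same answer every time a call is repeated. We obtain this from noisy estimates by rounding to a shifted grid, as in [SZ99].

**Lemma 8** *Let $g$ map state-action pairs to $[0,\Gamma^{O(1)}]$. There is a function $\hat g\ge0$ with $g-\kappa\le\hat g\le g$, and a table of $O(1+\kappa Nk)$ words, such that the table and any estimate within $\kappa^2/3$ of $g(s,a)$ determine $\hat g(s,a)$.*

**Proof:** Consider the grids $\kappa\mathbb Z+i\kappa^2$ for $0\le i<1/\kappa$. A number lies within $\kappa^2/3$ of at most one of them. So some grid is this close to $g(s,a)$ for at most $\kappa Nk$ pairs. Let $\hat g$ be $g$ rounded down to that grid and truncated at zero. Store $i$, and store those pairs with their rounded values. $\square$

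**Proof of Theorem 3:** We may assume $\mu\le V_{\max}$. If $N<1/\kappa$, use the planner of Appendix A.1 with no landmarks and no depth limit. It needs no table and makes $\Gamma^{O(1)}$ calls. So assume $N\ge1/\kappa$, and put $m=\kappa^{-5}$, $\rho=\kappa^6$ and $\beta=1-\kappa$.

*The splitting.* Apply Lemma 8 to $p(s,a)=\max_uP_{sa}(u)$. If $\hat p(s,a)\ge2/3$, let $f(s,a)$ be the most likely successor. Let $\lambda_{sa}=\beta^{\tau}$, where $\tau=\tau_{sa}$ is the least integer with $\beta^\tau\le\gamma(\hat p(s,a)-\kappa)$. Since $\gamma\ge2\epsilon$, we have $1\le\tau\le\kappa^{-2}$. If $\hat p(s,a)<2/3$, put $\lambda_{sa}=0$ and omit all terms involving $f(s,a)$.

Define the diffuse part $\omega_{sa}$ and the remainder $\nu_{sa}$ by

$$\omega_{sa}(u)=\gamma P_{sa}(u)(1-P_{sa}(u))^m,\qquad \gamma P_{sa}=\lambda_{sa}\delta_{f(s,a)}+\omega_{sa}+\nu_{sa}.$$

At $u=f(s,a)$ we have $0\le\nu_{sa}(u)\le3\kappa$. At any other $u$,

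$$0\le\nu_{sa}(u)\le P_{sa}(u)\min\{1,mP_{sa}(u)\}.$$

An outcome of probability above $3/4$ must be $f(s,a)$, and outcomes of probability below $\rho$ contribute at most $m\rho=\kappa$ in total. The mass of $\nu_{sa}$ therefore satisfies

$$|\nu_{sa}|\le\mathbf{Pr}[\text{the transition from }(s,a)\text{ is a }\rho\text{-coin flip}]+4\kappa. \tag{3}$$

Below, $\nu_{sa}U$ denotes $\sum_u\nu_{sa}(u)U(u)$, and similarly for other measures.

*The diffuse part.* Let $\bar V$ be $V^*$ rounded up to a multiple of $\kappa$. Store it at each state independently with probability $\kappa$. Let $\tilde V$ equal $\bar V/\kappa$ at these states and zero elsewhere. Since $\omega_{sa}(u)\le1/m$, the variable $\omega_{sa}\tilde V$ has mean $\omega_{sa}\bar V$ and variance at most $4V_{\max}^2\kappa^4$. By Chebyshev's inequality, it differs from $\omega_{sa}V^*$ by more than $2\kappa$ with probability at most $\kappa$.

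Fix a choice with $O(\kappa Nk)$ stored states and failing pairs. At a failing pair, store a rounded value $y(s,a)$ of $\omega_{sa}V^*$. At every other pair let $y(s,a)=\omega_{sa}\tilde V$. Then $|y(s,a)-\omega_{sa}V^*|\le2\kappa$ everywhere.

*The iteration.* For $U$ with values in $[0,V_{\max}]$, let $\Phi U$ be the unique solution $V$ of

$$V(s)=\max_a\big\{R_{sa}+\omega_{sa}V^*+\nu_{sa}U+\lambda_{sa}V(f(s,a))\big\}.$$

The map $\Phi$ is monotone, preserves the range $[0,V_{\max}]$, and fixes $V^*$. It is non-expansive in the maximum norm, because $|\nu_{sa}|\le1-\lambda_{sa}$.

Let $P$, $\Lambda$ and $\nu$ be the matrices with rows $P_{sa}$, $\lambda_{sa}\delta_{f(s,a)}$ and $\nu_{sa}$ under the policy of Definition 4. Put $B=(I-\Lambda)^{-1}\nu$. For $U\le V^*$, following this policy gives

$$0\le V^*-\Phi U\le B(V^*-U).$$

We have $B\mathbf 1\le\mathbf 1$, so $B^i\mathbf 1$ is non-increasing in $i$. By (3),

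$$\sum_{i\ge1}B^i\mathbf 1=(I-\Lambda-\nu)^{-1}\nu\mathbf 1\le(I-\gamma P)^{-1}\nu\mathbf 1\le(\mu+1)\mathbf 1 .$$

Hence $\|B^i\|_\infty\le1/2$ for $i=\lceil2(\mu+1)\rceil$. It follows that $\|\Phi^t0-V^*\|_\infty\le\kappa$ for some $t=O((1+\mu)\log(V_{\max}/\kappa))$.

*One stage.* Put $U_0=0$. Given $U_i$, apply Lemma 8 to $g(s,a)=R_{sa}+y(s,a)+\nu_{sa}U_i$. Define a deterministic MDP $M_i$ with discount $\beta$. Action $a$ at $s$ pays $\hat g(s,a)$ and reaches $f(s,a)$ after $\tau_{sa}$ steps, through new zero-reward states $(s,a,j)$. If $\lambda_{sa}=0$, it leads instead to a zero-reward sink.

This MDP has $N\Gamma^{O(1)}$ states, names of $n+O(\log\Gamma)$ bits, and rewards at most $2V_{\max}$. Rescale the rewards and apply Lemma 7 with a large enough power of $\Gamma$ in place of $D$. With at most $\kappa N$ bits, we can estimate the optimal values of $M_i$ within $\kappa$, using $\Gamma^{O(\log\Gamma)}$ calls to $M_i$. Let $U_{i+1}$ be this estimate, truncated to $[0,V_{\max}]$. It is a fixed function of the state.

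The rewards of $M_i$ are within $3\kappa$ of those defining $\Phi U_i$, and $\lambda_{sa}\le\gamma$. Thus $\|U_{i+1}-\Phi U_i\|_\infty\le4\kappa V_{\max}$, and

$$\|U_t-V^*\|_\infty\le\kappa+4t\kappa V_{\max}.$$

*Cost.* To simulate a call to $M_i$ we need $\hat p$, $f$ and $\hat g$. The largest empirical frequency estimates $p$, by the Dvoretzky–Kiefer–Wolfowitz inequality. A majority vote finds $f$. To sample from $\omega_{sa}/\gamma$, draw $u$ and then $m$ further successors, and discard $u$ if it recurs. Finally,

$$\nu_{sa}U_i=\gamma P_{sa}U_i-\omega_{sa}U_i-\lambda_{sa}U_i(f(s,a)).$$

By Hoeffding's inequality, $\Gamma^{O(1)}\log(1/\delta)$ samples and evaluations of $U_i$ therefore simulate the call exactly, except with probability $\delta$.

The planner estimates each $R_{sa}+\gamma P_{sa}U_t$ within $\kappa$ and acts greedily. It stops if it exceeds the budget of an error-free run, which is

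$$T=\big(\Gamma^{O(\log\Gamma)}\log(1/\delta)\big)^{t+1}.$$

Take $\log(1/\delta)$ to be a large constant power of $\Gamma$. Then $T$ is as claimed, and the total failure probability is at most $\kappa$. By (1), the loss is $O(t\kappa V_{\max}^2)$. The table has $O(t\kappa Nk)$ words. For large $c_0$, the loss is at most $\epsilon$ and the table has at most $N/D$ bits. $\square$

### 4.4 Lower Bounds and Open Issues

Theorem 4 cannot be improved by any other use of the table or of the generative model.

**Theorem 9** *There are constants $c,D_0>0$ such that the following holds. Let $D\ge D_0$, $H\ge\log^2D$ and $n\ge4\log N$. Every $\epsilon$-optimal planner for deterministic two-action MDP's with $S\le N/D$ has*

$$T+1\ \ge\ \min\Big\{D^{\,c\log\min(D,H)},\ \frac{N}{D^2\log N}\Big\}.$$

The proof is in Appendix C. We note two consequences.

First, no polynomial tradeoff holds for general MDP's. If $H\ge\log^2N$ and $S\le N^{1-a}$ for a constant $a>0$, then $T\ge N^{1-o(1)}$. To see this, take $D=\lceil N^{1/(c\log\log N)}\rceil$.

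Second, deterministic MDP's have a threshold at $S=N/2^{\Theta(\sqrt{\log N})}$. Suppose that $H\ge2^{\sqrt{\log N}}$, and that $k$, $n\ge4\log N$ and $\log(V_{\max}/\epsilon)$ are polylogarithmic in $N$. With $N/2^{a\sqrt{\log N}}$ bits, $N^{O(a^2)}$ calls suffice. For a large constant $a$, however, $N^{1-o(1)}$ calls are necessary.

Three issues remain open.

- We have not shown that the exponential dependence on $\mu$ in Theorem 3 is necessary. For short names and frequent coin flips, a gap remains between Theorems 1 and 9.
- Theorem 9 uses names of $O(\log N)$ bits, most of which are not states. When every string is a state, strong lower bounds of this kind would imply new circuit lower bounds [Vio19].
- The exponents in Theorems 3 and 4 are large, and we make no claim of practicality. Better inversion methods, such as those of [KK26], may reduce them.

## Appendix A: Proofs of Theorems 1 and 2

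### A.1 Proof of Theorem 1

Let $\alpha=\Gamma^{-4}$ and $J=\lceil V_{\max}\ln(1/\alpha)\rceil$, so that $\gamma^J\le\alpha$. Fix an optimal stationary policy $\pi^*$.

*Landmarks.* Choose each state as a landmark with probability $\min\{1,\ln(D/\alpha)/D\}$. Say that a trajectory of $\pi^*$ *escapes* if it visits $D$ distinct states before any landmark. Averaged over the landmarks, this has probability at most $\alpha/D$. So in expectation at most $N/D$ states have escape probability above $\alpha$. Make these landmarks too. We obtain a set $L$ of $O((N/D)\log\Gamma)$ landmarks for which every escape probability is at most $\alpha$.

*The table.* We must recognize landmarks and recover their values, rounded down to multiples of $\alpha$, without storing names. Reduce the names modulo a prime of $O(\log(Nn))$ bits that keeps them distinct. Hash them into $4N$ buckets with a universal hash function.

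Leave a bucket blank if it contains no landmark. If it contains a landmark alone, record the value. Otherwise mark it as a conflict. At most $|L|$ buckets are not blank, so this takes $O((N/D)\log^2\Gamma+\log N)$ bits. For some hash function, at most $|L|/2$ states lie in conflicts.

Hash these states into twice as many buckets as there are such states, and record the answer for each state that is alone. Some hash function resolves at least half of them. Repeat on the rest. The sizes decrease geometrically, and there are $O(\log N)$ hash functions. This gives the stated $S$.

*Estimating $V^*(s)$.* Search breadth-first from $s$. At each non-landmark at distance less than $D$, draw $C$ successors per action, once. In the resulting empirical MDP, landmarks are terminal with their stored values. Other states at distance $D$ form the *frontier*, and are terminal with value zero. Let $\hat V(s)$ be the optimal value in this MDP.

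At most $k(kC)^D$ pairs are sampled, each with fresh randomness. Choose $C=\Gamma^{O(1)}$ so that $J^2/C\le\alpha$ and, with probability at least $1-\alpha$, all empirical means of $V^*$ are within $\alpha$ of their expectations. On this event, the Bellman equations give

$$V^*(s)-(2\alpha+\gamma^J+q)V_{\max}\le\hat V(s)\le V^*(s)+2\alpha V_{\max},$$

where $q$ is the probability that $\pi^*$ reaches the frontier within $J$ steps in the empirical MDP.

Averaged over the samples, an empirical trajectory can be coupled with a true one until it uses some sample twice. This happens within $J$ steps with probability at most $J^2/C$. A trajectory that reaches the frontier escapes. Hence $\mathbf E q\le2\alpha$, and $\mathbf E|\hat V(s)-V^*(s)|\le6\alpha V_{\max}$.

Estimate each $Q^*(s,a)$ by averaging $\hat V$ over $\alpha^{-2}$ sampled successors. The expected error is at most $7\alpha V_{\max}$. By (1), acting greedily loses at most $14k\alpha V_{\max}^2\le\epsilon$. The number of calls is $\Gamma^{O(D)}$. $\square$

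### A.2 Proof of Theorem 2

Choose an integer $\ell=1.1\log T+O(1)$ with $\ell(T+1)2^{-\ell}\le0.1$. For a suitable $c'$ we have $\ell\le H$. Let $W=\lfloor(N-1)/(2\ell+2)\rfloor$. We suppose that $S\le10^{-5}W$ and derive a contradiction.

*The random MDP.* At each height $h=0,\dots,\ell$ there are $W$ *good* and $W$ *bad* states, each kind indexed by $[W]$. A uniformly random bijection numbers these states $1,\dots,2W$. A state's name is its height and its number. For $h\ge1$, draw four uniform permutations $\pi^g,\pi^x,\pi^0,\pi^1$ of $[W]$ and $W$ fair bits $c(i)$. Transitions lower the height by one.

- At good state $i$, action $c(i)$ leads to good state $\pi^g(i)$. The other action leads to bad state $\pi^x(i)$.
- At bad state $i$, action $a\in\{0,1\}$ leads to bad state $\pi^a(i)$.

States of height zero lead to a sink. The good ones pay 1, and all other rewards are zero. All choices are independent. Write $M_h$ for the choices at height $h$, and $Z$ for the table.

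A *good view* of height $h$ is the binary tree of names unfolded from a uniformly random good state of that height, with its unique good leaf marked. A *bad view* is unfolded from a uniformly random bad state, with a uniformly random leaf marked.

*A planner distinguishes the views.* Run the policy for $\ell$ steps on a view of height $\ell$. Answer each call, and each real move, from the position at which that name was first seen, and report zero rewards. Say that the run *succeeds* if it sees the marked leaf.

On a good view this is the real run until it succeeds. The optimal value is $\gamma^\ell\ge2\epsilon$, so the run succeeds with probability at least $1/2$. On a bad view the mark is independent of the run, so it succeeds with probability at most $\ell(T+1)2^{-\ell}\le0.1$.

We will show, however, that the two laws of $(Z,\text{view})$ are within total variation distance $0.08$.

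*Making views nearly independent.* We use the conditioning argument of [Mon08, RT12]. Let $Y$ consist of one independent view of each kind and each height. It can be written in $E=O(2^\ell\log N)$ bits. Let $Y,Y_1,\dots,Y_J$ be independent copies given the MDP, where $J=10^8\ell^2E$. By the chain rule for mutual information,

$$\sum_{j<J}I(Y;Y_{j+1}\mid Z,Y_1,\dots,Y_j)\le E .$$

So for some $j<J$, the variable $Z'=(Z,Y_1,\dots,Y_j)$ satisfies

$$I(Y;Y_{j+1}\mid Z')\le10^{-8}/\ell^2 . \tag{4}$$

Since $2^\ell=O(N^{0.37})$, we have $JE=o(W)$. Thus $Z'$ has entropy at most $10^{-4}W$ for large $N$.

*Three laws for a view.* Fix either kind, and draw a fresh view of height $\ell$. Let $A_h$ be its subtree of height $h$ containing the mark. Because the transitions are built from permutations, $A_h$ is distributed exactly as a view of that kind and height, given the MDP.

Let $\xi_0$ be the name in $A_0$. For $h\ge1$, the tree $A_h$ consists of $A_{h-1}$ and a triple $\xi_h$: the name of the root, the action leading to $A_{h-1}$, and the other subtree. We compare three laws for $(Z',\xi_0,\dots,\xi_\ell)$, all with the true marginal on $Z'$.

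- $P$ is the true law.
- Under $\tilde P$, each name and each action is uniform and independent of the past. The other subtree is drawn from the true conditional law, given $(Z',A_{h-1})$, of the tree below a fresh uniform bad state of height $h-1$.
- $Q$ is the same as $\tilde P$, except that this last law is conditioned on $Z'$ alone.

Where the conditioning in $\tilde P$ is undefined, use that of $Q$. The law $Q$ is the same for both kinds. It therefore suffices to show that $P$ is within $0.04$ of $Q$.

*$P$ is close to $\tilde P$.* Carlen, Lieb and Loss [CLL06] proved that for a uniform permutation $\pi$ of $[m]$ and nonnegative functions $f_i$ on $[m]$,

$$\mathbf E\prod_if_i(\pi(i))\le\prod_i\|f_i\|_2,$$

with norms taken under the uniform distribution. Define the *record* of a state to be its number, its permutation values, and its bit if it has one. Applying the inequality to one permutation at a time, and using the independence of the bits, extends it to functions of the $W$ records of our kind at height $h$.

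Now take any law for $M_h$, and let $f_i$ be the square root of the density of record $i$ under that law. The variational formula for relative entropy gives

$$\sum_{i=1}^W\mathrm{KL}(\text{record }i\,\|\,\text{uniform})\le2\,\mathrm{KL}(M_h\,\|\,\text{uniform}).$$

Apply this conditionally on $(Z',M_{<h})$. By convexity, the record of a uniformly random state has expected relative entropy at most $(2/W)\,I(M_h;Z'\mid M_{<h})$ from uniform.

The view $A_h$ is generated from this record and $M_{<h}$, with fresh coins for the mark in the bad case. Replacing the record by an independent uniform one leaves the law of $(Z',A_{h-1})$ unchanged. It gives $\xi_h$ exactly its conditional law under $\tilde P$. By data processing and the chain rule,

$$\mathrm{KL}(P\,\|\,\tilde P)\le\frac2W\sum_hI(M_h;Z'\mid M_{<h})\le2\cdot10^{-4}.$$

By Pinsker's inequality, $P$ and $\tilde P$ are within $0.01$.

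*$\tilde P$ is close to $Q$.* Let $\tau_h(Z',A_{h-1})$ be the total variation distance between the conditional laws of $\xi_h$ under $\tilde P$ and $Q$. By (4) and Pinsker's inequality, $\mathbf E_P\sum_h\tau_h\le10^{-4}$. So $\sum_h\tau_h>0.01$ has probability at most $0.01$ under $P$, and at most $0.02$ under $\tilde P$.

Couple $\tilde P$ and $Q$ optimally, one step at a time. The probability that they first disagree at a step $h$ with $\tau_1+\dots+\tau_h\le0.01$ is at most $0.01$. Hence they are within $0.03$, and $P$ is within $0.04$ of $Q$. This is the required contradiction, so $S>10^{-5}W=\Omega(N/\log T)$.

*Long names.* Let $n\ge2N$, and consider any planner with $S\le N$. Extend every possible name to $n$ bits by an independent uniform suffix. For a fixed table, a run makes a call at a valid name that it has not seen with probability $O(\ell TN2^{-n})$. A union bound over tables makes this probability $o(1)$ for the actual table.

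So we may answer all calls at unseen names by $\bot$, and good views still succeed with probability at least $0.45$. Fix suffixes for which this remains true. The run is now determined by $Z$, the view and the planner's coins, and the argument above applies. $\square$

## Appendix B: Proof of Lemma 5

Put $t=K^2$. If $A<2K(t+1)^2$, store every pair $(y,x_y)$. Otherwise, store $(y,x_y)$ for each *heavy* $y$, meaning one with more than $K$ preimages. There are at most $A/K$ of these. Let $F'(x)=(0,F(x))$ if $F(x)$ is not heavy, and $F'(x)=(1,x)$ otherwise. Then $F'$ is at most $K$-to-one.

Draw $h$ from a $2t$-wise independent family of maps from values of $F'$ to $[A]$. A random polynomial over a binary field provides this with $2t$ table entries. A *chain* is a sequence $x_0,\dots,x_t$ with $x_{i+1}=h(F'(x_i))$. Draw

$$m=\lfloor A/(2K(t+1)^2)\rfloor$$

independent uniform starting points. For each endpoint of the resulting chains, store one start that leads to it.

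Given a value $y$ that is not heavy, compute $z_1=h(0,y)$ and $z_{i+1}=h(F'(z_i))$ for $i<t$. Whenever some $z_i$ is a stored endpoint, replay its chain and report the preimages of $y$ on it. This takes $O(t^2)$ evaluations.

Call a chain *clean* if its $F'$-values are distinct and occur in no other chain. A clean chain is always stored. If $x_y$ lies at a position $j<t$ of a clean chain, then $z_{t-j}$ is the endpoint of that chain, and $x_y$ is reported.

Two chains use at most $2t$ evaluations of $h$, so for any two chains $h$ behaves as a truly random function. A given chain has $x_y$ at position $j$, and distinct $F'$-values, with probability at least $(1-(t+1)^2K/A)/A$. Condition on such a chain. Until another chain meets one of its values, each point of that other chain is either uniform or a repeat of one of its own points. So the two meet with probability at most $(t+1)^2K/A$.

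Hence a given chain is clean, with $x_y$ at position $j$, with probability at least $1/(2A)$. These $mt$ events are disjoint, so $x_y$ is reported with probability at least $mt/(2A)$.

Use $\lceil(2A/mt)\ln K\rceil=O(K^3\log K)$ independent copies of this structure. Each $x_y$ is then missed with probability at most $1/K$. Fix a choice that misses at most $A/K$ of them, and store those in a separate list. The endpoints take $O(A/K)$ entries, the hash functions take $O(K^6)$ entries, and a query makes $O(K^8)$ evaluations. $\square$

## Appendix C: Proof of Theorem 9

The planner of Section 4 recognizes useless states by finding a seed that leads to them. We make this expensive by placing a smaller copy of the problem both before and after each choice.

*Gadgets.* Let $d\ge64$ be a power of two. The random directed graph $G_i(W)$ has $W$ numbered *entries* and $W$ numbered *exits*. In $G_0(W)$, entry $w$ points to exit $w$. To build $G_{i+1}(W)$, take independent copies $A$ of $G_i(W)$ and $B$ of $G_i(2W)$, together with $W$ new exits. The entries are those of $A$. The parts are joined as follows.

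- Choose a uniform injection $t:[W]\to[2W]$. Indices in its image are *true*, and the others are *decoys*.
- Exit $w$ of $A$ points to an ordered list of $d$ entries of $B$. A uniformly chosen position holds $t(w)$. The other positions hold independent uniform decoys.
- Exit $t(w)$ of $B$ points to the new exit $w$. The other exits of $B$ are dead ends.

By induction, entry $w$ has a unique path to exit $w$, and each node reaches at most one exit. There are at most $3^{i+1}W$ nodes, and paths have at most $3\cdot2^i$ nodes.

Each node has a public identifier, namely its place in the construction. Each node other than an entry also has an independent uniform *password* in $[U]$. A *query* gives an identifier and a password. If the password is correct, or the node is an entry, the query *visits* the node and returns the identifiers and passwords of its successors. Otherwise it returns $\bot$.

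An *$m$-bit program* has $2^m$ memory states. Its query is an arbitrary function of the time and its memory. Its next memory state is an arbitrary function of these and the answer.

**Lemma 10** *Let $K\ge18$ be a multiple of 6, let $\Lambda=d/64$, and let $W\ge Kd^3/8$. An $m$-bit program making at most $\min\{\Lambda^iK/2,\ U/2\}$ queries visits $K$ or more exits of $G_i(W)$ with probability at most*

$$3\cdot2^{-K/3}(\Lambda2^{m+1})^i .$$

**Proof:** Let $\delta_i$ be the supremum of this probability over programs and admissible $W$. Clearly $\delta_0=0$. It suffices to prove

$$\delta_{i+1}\le\Lambda2^{m+1}\delta_i+3\cdot2^{-K/3}.$$

*Few inner exits are visited.* Cut a program for $G_{i+1}(W)$ into $\Lambda$ segments of at most $\Lambda^iK/2$ queries. Condition on everything except the internal edges of $A$ and the passwords of its non-entry nodes. A segment started from a fixed memory state is then an $m$-bit program for $A$, since all other answers can be built into it. The same holds for $B$.

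Take a union bound over segments and memory states. Except with probability $2\Lambda2^m\delta_i$, the program visits fewer than $q=\Lambda K$ exits of each of $A$ and $B$. From now on, stop the program if either count reaches $q$.

*Accounting for the new exits.* The first visit to exit $w$ of $A$ *opens* list $w$. The first visit to exit $j$ of $B$ *tests* index $j$. A test is a *hit* if $j$ is true and occurs in a list opened earlier. A *guess* is a first visit to a non-entry node whose password has not yet been returned.

Trace a visited new exit backwards through the queries that revealed each password. Either the trace passes through an opening and then a hit, or it ends at a guess in $B$ or at the exit itself. Each node reaches at most one exit. So the number of new exits visited is at most the number of hits plus the number of guesses.

We use the following tail bound. If a sequence of trials has conditional success probabilities at most $p$, the probability of $x$ or more successes in $r$ trials is at most $(erp/x)^x$.

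*Guesses.* A query is a guess with conditional probability at most $2/U$, and there are at most $U/2$ queries. So there are fewer than $K/3$ guesses, except with probability $2^{-K/3}$.

*Hits.* Condition on all passwords and on the internal edges of $A$ and $B$. The program now learns about $t$ and the lists only by opening and testing. Call a position of an opened list *live* if its index is untested and occurs in no other opened position.

Each newly revealed decoy repeats an earlier one with probability at most $qd/W\le1/(8d)$, even given $t$ and the true positions. So there are fewer than $q$ repeats, except with probability $2^{-q}\le2^{-K/3}$. In that case fewer than $3q$ opened positions ever fail to be live. Thus fewer than $6q/d<K/3$ lists ever have fewer than $d/2$ live positions. Each list yields at most one hit.

Now consider a list with at least $d/2$ live positions, and let $j,j'$ be the indices in two of them. Exchange $j$ and $j'$ in $t$ and in all lists, and then exchange the two positions in this list. This is a bijection between equally likely configurations. It preserves all past answers, and it exchanges the events that $j$ is true and that $j'$ is true.

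At most one index in the list is true, and a repeated index is never true. So a test in such a list is a hit with conditional probability at most $2/d$. Since $2q/d=K/32$, there are fewer than $K/3$ such hits, except with probability $2^{-K/3}$.

The three counts sum to less than $K$, which proves the recurrence. $\square$

**Proof of Theorem 9:** Take $c=1/40$, and suppose that $T+1$ is below both bounds. In particular, $N\ge D^2$. Let $d$ be the largest power of two not exceeding $D^{1/8}$, and set

$$i=\lfloor\tfrac14\log\min(D,H)\rfloor,\qquad K=6\lceil N/D\rceil,\qquad W=Kd^3/8 .$$

Let $U$ be a power of two between $2N^2$ and $4N^2$. All estimates below hold once $D_0$ is large.

Turn $G_i(W)$ into a two-action MDP by replacing each list with a binary tree of depth $\log d$. The internal states of the tree share the password of its root. At a node with one successor, both actions lead there. Dead ends lead to a sink. Exits pay 1 and lead to the sink, and all other rewards are zero.

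There are at most $3^{i+1}dW+1=O(D^{0.9}N/D)\le N$ states. A name consists of an identifier and a password, which take $3\log N+O(1)$ bits, padded with zeros. One query simulates one call to the generative model.

The path from an entry to its exit has $\ell\le3\cdot2^i\log d\le\min\{H,D^{1/3}\}$ states. An entry therefore has optimal value at least $2\epsilon$, and the planner reaches its exit with probability at least $1/2$.

Run the planner for $\ell$ steps from each entry in turn. It visits at least $W/2$ exits in expectation, and hence at least $W/4\ge K$ exits with probability at least $1/3$. Fix its coins so that this holds over the random gadget.

For each fixed table, this procedure is a program that needs to remember only the answers in the current episode. So it has

$$m=O(\ell(T+1)\log N)=O(N/D^{5/3})$$

bits. It makes at most $W\ell(T+1)\le N^2\le U/2$ queries. This number is also at most $\Lambda^iK/2$, because $\Lambda\ge D^{1/9}$, $d^3\ell\le D$, and $T+1\le D^{i/9-1}$.

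Finally, $i(m+1+\log\Lambda)\le N/(2D)$. There are at most $2^{N/D+1}$ tables. By Lemma 10 and a union bound over them, the probability of visiting $K$ exits is at most

$$2^{N/D+1}\cdot3\cdot2^{-2N/D}\cdot2^{N/(2D)}=6\cdot2^{-N/(2D)}<1/3 .$$

This contradiction completes the proof. $\square$
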